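# Functional Sequential Treatment Allocation in Structured Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose subjects are assigned to treatments one at a time, and treatments are ranked by a functional of their outcome distribution, such as a quantile or a welfare measure. Kock, Preinerstorfer and Veliyev showed that, for unrelated treatments, every Lipschitz functional can be targeted at the minimax regret rate of the mean. Large sets of treatments, however, can only be explored with the help of a model relating their values. We determine how much harder than the mean a functional target can be under an arbitrary model. In convex models the loss is only logarithmic. Over all models, under a mild condition and up to logarithms, the largest ratio of the two minimax regrets equals the price of producing one binary variable whose expectation approximates the functional. For $n$ subjects this price is at most about $n^{1/3}$. It is bounded for Gini welfare, and is about $n^{1/3}$ for Schutz welfare, expected shortfall and the median. In particular, there is a model in which Gini welfare admits regret of about $\sqrt n$, while the minimax regret for Schutz welfare is about $n^{2/3}$.

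## 1 Introduction

Policy makers often compare treatments by their implications for welfare, inequality or poverty. Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, built a minimax theory for sequential assignment with such targets. With $K$ treatments and $n$ subjects, every functional that is Lipschitz in the supremum distance between cdfs admits expected regret of order $\sqrt{Kn}$, just as the mean does. Related work covers covariates and final recommendations (Kock et al., 2020a,b), path-dependent regret (Cassel et al., 2018; Tatlı et al., 2025), and pointwise asymptotic optimality (Chang, 2026).

A bound of order $\sqrt{Kn}$ is of little use when treatments are doses, tax schedules or combinations of measures. One then needs a model, for instance that the value of a treatment is linear, smooth or concave in its characteristics. For the mean there is an extensive theory of such problems; cf. Lattimore and Szepesvári (2020), and, for general models, Foster et al. (2021) and Chen et al. (2024). Results for other targets concern particular pairs of a model and a functional. Cardoso and Xu (2019) consider conditional value-at-risk with convex losses. Saux and Maillard (2023) consider linear models for functionals that minimize an expected convex loss. Dey et al. (2026) consider distorted expectations in nonparametric and kernel models.

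We ask whether the conclusion of KPV holds in general: *if a model can be learned when it describes means, can it be learned equally fast when it describes the values of a Lipschitz functional?* Policies for structured models combine a few observations from each of many treatments. For the mean, the errors then average out. For a nonlinear functional, estimates from a few observations are typically biased, and the biases need not cancel.

Our *first contribution* is an affirmative answer, up to logarithmic factors, for every convex model (Theorem 3.1). This covers linear, additive, Hölder, kernel, monotone and concave models simultaneously, for all functionals considered by KPV.

Our *second contribution* is to determine the worst-case loss over all models, separately for each functional (Theorems 4.2 and 4.3). It is governed by a one-sample problem that involves no allocation. From draws of an unknown $F$, one has to produce a random sign whose expectation is close to $\mathsf T(F)$. The relevant price is the expected number of draws plus $n$ times the squared bias.

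Our *third contribution* is to compute this price (Theorem 5.1). The general answer to our question turns out to be negative. A rate of $\sqrt n$ for the mean can deteriorate to $n^{2/3}$, and no further (Theorem 5.3). Gini welfare and Schutz welfare have the same Lipschitz constant in KPV and behave almost identically in their simulations, yet they lie at opposite ends of this range.

Several of our tools come from other work. The debiasing device is randomized multilevel Monte Carlo (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). For convex models we combine it with the information argument of Russo and Van Roy (2016), minimax duality as in Bubeck et al. (2015), and the use of convexity in Foster et al. (2022). Producing a coin with a prescribed mean from another coin is the Bernoulli factory problem of Keane and O'Brien (1994). Its connection with smoothness is due to Nacu and Peres (2005) and Holtz et al. (2011). Our hard models adapt the approximate addressing construction of Gavinsky et al. (2019) and Ben-David and Blais (2020) in query complexity, where the exponent $2/3$ also appears. The product argument in Lemma A.4 is in the spirit of Drucker (2012).

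## 2 Setting and assumptions

Let $\mathcal I$ be a finite or countable set of treatments. Subject $t$ has potential outcomes $(Y_{i,t})_{i\in\mathcal I}$ in a compact interval, and these vectors are i.i.d. over $t$. Write $D_{cdf}$ for the set of cdfs on that interval. The cdf $F^i$ of $Y_{i,t}$ belongs to a known set $\mathscr D\subseteq D_{cdf}$. A policy chooses a treatment $\pi_t$ using past observations and independent randomization, and then observes $Y_{\pi_t,t}$. It may depend on the horizon $n$. Throughout, $n\ge2$ and $q:=\log(en)$.

**Assumption 2.1.** For every $F\in\mathscr D$ and every $G\in D_{cdf}$, the functional $\mathsf T:D_{cdf}\to\mathbb R$ satisfies
$$|\mathsf T(F)-\mathsf T(G)|\le\|F-G\|_\infty\quad\text{and}\quad|\mathsf T(F)|\le1/2 .$$
Its value at an empirical cdf is a Borel function of the sample.

**Remark 2.2 (Normalization).** These are the Lipschitz and measurability conditions of KPV, after dividing the functional by its Lipschitz constant and recentering it. They verify these conditions for a wide range of inequality, welfare and poverty measures. Named functionals below are understood to be normalized in this way. Assumption 2.1 is imposed in all results.

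A *model* is a non-empty set $\mathcal M$ of *profiles* $f:\mathcal I\to[-1/2,1/2]$. The policy maker knows that the profile $f(i)=\mathsf T(F^i)$ belongs to $\mathcal M$. With $\Delta(i):=\sup_jf(j)-f(i)$, the minimax expected regret is
$$\mathcal R_n(\mathsf T,\mathcal M):=\inf_\pi\ \sup\ \mathbb E\sum_{t=1}^n\Delta(\pi_t).$$
The supremum is over all $F^i\in\mathscr D$ whose profile lies in $\mathcal M$, and is zero if there are none. KPV study the model consisting of all profiles on $K$ treatments.

Our benchmark $\mathcal R_n(\mu,\mathcal M)$ is the same quantity when outcomes lie in $[-1,1]$ and $f(i)$ is their mean. An outcome in $[-1,1]$ can be replaced by a random sign with that mean. The benchmark is therefore unchanged if outcomes are restricted to $\{-1,1\}$, and we use this binary version. Both minimax regrets are non-decreasing in $n$, and we set $\mathcal R_0=0$.

### 2.1 Further notation

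The letter $c$ denotes positive constants that may change between occurrences. Let $\hat F_m$ be the empirical cdf of $m$ draws from $F\in\mathscr D$, and let $\hat T_m$ be $\mathsf T(\hat F_m)$ truncated to $[-1/2,1/2]$. By Massart (1990), and by integration,
$$\mathbb P(\|\hat F_m-F\|_\infty>x)\le2e^{-2mx^2},\qquad\mathbb E(\hat T_m-\mathsf T(F))^2\le\mathbb E\|\hat F_m-F\|_\infty^2\le1/m.\tag{1}$$

A *sampler* is a randomized rule that reads i.i.d. draws from $F$, stops after a bounded random number $\sigma\ge0$ of them, and outputs a number $X$. Its *cost* and *bias* on $\mathscr D_0\subseteq\mathscr D$ are
$$\sup_{F\in\mathscr D_0}\mathbb E_F\sigma\qquad\text{and}\qquad\sup_{F\in\mathscr D_0}|\mathbb E_FX-\mathsf T(F)|.$$
If no set is mentioned, $\mathscr D_0=\mathscr D$.

To *run a policy $\rho$ through a sampler* means the following. When $\rho$ makes its $k$-th choice $A_k$, we assign $A_k$ to successive subjects until the sampler stops. We then report the sampler's output to $\rho$ as its $k$-th observation. Given the past, this observation has the law of $X$ under $F^{A_k}$. If the sampler has cost $\kappa$, the subjects treated during the first $N$ choices incur expected regret at most
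$$\kappa\,\mathbb E\sum_{k=1}^N\Delta(A_k).\tag{2}$$
We describe policies as if subjects were unlimited and cut them off after subject $n$. This can only reduce regret.

## 3 Convex models

In this section $\mathcal M$ is a convex set of profiles. The set of outcome distributions compatible with it is generally not convex, because $\mathsf T$ is nonlinear.

**Theorem 3.1.** *Let $\mathcal M$ be a convex model on $K$ treatments, $2\le K<\infty$, and let $1\le N\le n$.*

1. *For a universal constant $c$,*
$$\mathcal R_n(\mathsf T,\mathcal M)\le c\,\big(q^4\log K+n/N\big)\big(\mathcal R_N(\mu,\mathcal M)+\sqrt N\big).$$
2. *Suppose that for every value $v$ taken by a profile in $\mathcal M$ there is a $G_v\in\mathscr D$ with $\mathsf T(G_v)=v$, and that for some $\zeta\ge1$ the Kullback–Leibler divergences satisfy*
$$\mathsf{KL}(G_v,G_w)\le\zeta(v-w)^2.\tag{3}$$
*Then the same inequality holds with $\mathsf T$ and $\mu$ interchanged, with $c$ depending only on $\zeta$.*

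Condition (3) holds along the middle half of any line segment in $\mathscr D$ on which $\mathsf T$ has slope bounded away from zero. Taking $N=n$, the two regrets then agree up to logarithmic factors whenever they are at least of order $\sqrt n$.

The policy behind the theorem uses a sampler with negligible bias whose cost and second moment are of order $q$ (Lemma A.1). It repeatedly halves an interval containing the optimal value. Run lengths and sample sizes are specified in Appendix B.1.

> **Policy 1: Phased allocation in a convex model**
>
> Set $R=\mathcal R_N(\mu,\mathcal M)+\sqrt N$, $\varepsilon=1$ and $v=-1/2$, and pick any treatment $i_0$.
>
> While $\varepsilon\ge192R/N$:
> 1. Take a minimax policy for $\mathcal M'=\{f\in\mathcal M:f(i_0)\ge v,\ \max f\le v+\varepsilon\}$ based on the sampler's outputs. Run it through the sampler $\lceil2\log_2n\rceil$ times. From each run, select one of its choices uniformly at random as a candidate.
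> 2. Estimate each candidate's value to within $\varepsilon/8$, using new subjects.
> 3. Let $i_0$ be the candidate with the largest estimate, set $v$ to that estimate minus $\varepsilon/8$, and halve $\varepsilon$.
>
> Assign $i_0$ to all remaining subjects.

The policy in Step 1 is obtained from a minimax theorem. We make no claim of computational efficiency.

**Example 3.2.** Suppose $f(i)=z_i'\theta$ for known characteristics $z_i\in\mathbb R^d$. The benchmark is $O(\sqrt{dn\log(nK)})$ (Lattimore and Szepesvári, 2020, Chapter 22). Hence every Lipschitz functional admits regret $\sqrt{dn}$ up to logarithmic factors in $n$ and $K$. No loss function eliciting the functional is needed.

**Remark 3.3 (A continuum of treatments).** Suppose the treatments form a bounded subset of $\mathbb R^d$ and the profiles are uniformly Hölder continuous. A grid with $\log K=O(dq)$ approximates all profiles to within $n^{-2}$. Rounding assignments to this grid changes the expected regret of a policy for binary outcomes by $O(1)$. Thus every regret exponent established for the mean in such a convex model carries over to all Lipschitz functionals.

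## 4 Arbitrary models and the price of a functional

The sampler used in Section 3 occasionally outputs very large numbers. In general models, what matters is the cost of a sampler with bounded output.

**Definition 4.1.** A *coin* is a sampler with output in $\{-1,1\}$. The *price* of $\mathsf T$ on $\mathscr D_0\subseteq\mathscr D$ is
$$P_n(\mathscr D_0):=1+\inf_{\text{coins}}\big\{\text{cost on }\mathscr D_0+n\,(\text{bias on }\mathscr D_0)^2\big\}.$$
We abbreviate $P_n=P_n(\mathscr D)$.

A coin turns any policy for the mean into a policy for $\mathsf T$.

> **Policy 2: Allocation through a coin**
>
> Input: a coin, and a policy $\rho$ for binary outcomes with horizon $N$.
> 1. Run $\rho$ through the coin, obtaining choices $A_1,\dots,A_N$.
> 2. Draw $k$ uniformly from $\{1,\dots,N\}$, and assign $A_k$ to all remaining subjects.

**Theorem 4.2.** *Let $N=\lfloor n/(qP_n)\rfloor$. Every model satisfies*
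$$\mathcal R_n(\mathsf T,\mathcal M)\le81\,q\,P_n\max\{\mathcal R_N(\mu,\mathcal M),1\}.$$

The policy $\rho$ need not be robust to misspecification. The bias of the coin is so small that $N$ observations cannot reveal it.

Policy 2 reduces each batch of outcomes to a single sign, and one might expect other policies to do much better. Our main lower bound shows that in the worst case they cannot, whatever the functional. A set of cdfs is called *dominated* if its elements have densities with respect to one $\sigma$-finite measure.

**Theorem 4.3.** *Let $\mathscr D_0\subseteq\mathscr D$ be non-empty and dominated, with $\sup_{\mathscr D_0}\mathsf T<\sup_{\mathscr D}\mathsf T$. There is a $c>0$ such that, for every sufficiently large $n$, some model with at most $n^6$ treatments satisfies*
$$\mathcal R_n(\mathsf T,\mathcal M)\ge c\,q^{-3}P_n(\mathscr D_0)\max\{\mathcal R_n(\mu,\mathcal M),1\}.$$

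The condition on the suprema leaves room for a treatment that is better than those whose cdfs lie in $\mathscr D_0$. The number of treatments is polynomial, so $\log K$ is of order $q$. Convexity therefore cannot be dropped from Theorem 3.1 for the functionals with price $n^{1/3}$ found in Section 5.

For scale-equivariant welfare measures, the restriction to $\mathscr D_0$ is immaterial.

**Corollary 4.4.** *Let $\mathscr D$ consist of all cdfs on $[0,1]$. Let $\mathsf T$ be the normalization of a weakly continuous welfare measure that takes a positive value and is halved when all outcomes are halved. Then, for all sufficiently large $n$,*
$$c\,q^{-4}P_n\le\sup_{\mathcal M}\frac{\mathcal R_n(\mathsf T,\mathcal M)}{\max\{\mathcal R_n(\mu,\mathcal M),1\}}\le81\,q\,P_n .$$

## 5 The price of welfare measures and quantiles

We now relate the price to smoothness. Let $\alpha\in[1,2]$. We call $\mathsf T$ *$\alpha$-smooth* if there is a $C$ such that, for every $F\in\mathscr D$, some bounded measurable $\psi_F$ satisfies
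$$\Big|\mathsf T(G)-\int\psi_F\,dG\Big|\le C\|G-F\|_\infty^\alpha\quad\text{for all }G\in D_{cdf}.$$
Assumption 2.1 implies 1-smoothness, with $\psi_F\equiv\mathsf T(F)$.

For lower bounds, consider a segment $J_u=uJ_1+(1-u)J_0$, $u\in[0,1]$, in $\mathscr D$, and put $h(u)=\mathsf T(J_u)$. We call $\mathsf T$ *$\alpha$-rough* if, for some such segment, there are $c>0$ and $u_0\in(0,1)$ with $h(u_0)<\sup_{\mathscr D}\mathsf T$ and
$$|h(u_0+\delta)+h(u_0-\delta)-2h(u_0)|\ge c\,\delta^\alpha\quad\text{for all small }\delta>0.$$
For $\alpha=1$ this inequality holds if $h$ has a kink at $u_0$.

**Theorem 5.1.**

1. *If $\mathsf T$ is $\alpha$-smooth, then $P_n\le c\,q^2n^{(2-\alpha)/(2+\alpha)}$. In particular, $P_n\le c\,q^2n^{1/3}$ always holds.*
2. *If $\mathsf T$ is $\alpha$-rough, then $P_n(\mathscr D_0)\ge c\,n^{(2-\alpha)/(2+\alpha)}$ for a set $\mathscr D_0$ satisfying the conditions of Theorem 4.3.*

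**Example 5.2.** Theorems 4.2, 4.3 and 5.1 give the following worst-case ratios of minimax regrets, up to logarithmic factors. The conditions are verified in Appendix B.3.

| Functional | $\mathscr D$ | Ratio |
|---|---|---|
| Gini welfare | all cdfs on $[0,1]$ | $1$ |
| Atkinson, Kolm and generalized entropy indices | all cdfs on a compact interval in $(0,\infty)$ | $1$ |
| Expected shortfall | densities on $[0,1]$ bounded below by $r\in(0,1)$ | $1$ |
| Expected shortfall | all cdfs on $[0,1]$ | $n^{1/3}$ |
| Schutz welfare | all cdfs on $[0,1]$ | $n^{1/3}$ |
| Median | densities on $[0,1]$ with values in $[1/4,2]$ | $n^{1/3}$ |

By Theorems 4.2 and 5.1, a model with regret $O(n^{1-\beta})$ for the mean, $\beta\in(0,1]$, has regret at most $n^{1-2\beta/3}$, up to logarithms, for every Lipschitz functional. At the rate $\sqrt n$, this deterioration occurs in a single model that does not depend on $n$.

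**Theorem 5.3.** *Let $\mathscr D$ be convex and let $\mathsf T$ be 1-rough. There are a model $\mathcal M^*$ with countably many treatments and constants $c,c'>0$ such that, for every $n\ge2$,*
$$\mathcal R_n(\mu,\mathcal M^*)\le c'q\sqrt n\qquad\text{and}\qquad c\,n^{2/3}\le\mathcal R_n(\mathsf T,\mathcal M^*)\le c'q^{5/2}n^{2/3}.$$

Apply this to Schutz welfare. Gini welfare has the same range and a bounded price, so by Theorem 4.2 it admits regret $O(q^2\sqrt n)$ in the same model.

## 6 Conclusion

The finding that a Lipschitz functional is no harder to target than the mean extends, up to logarithms, to all convex models. Beyond them, the worst-case loss is the price of a coin. This price is at most polylogarithmic for 2-smooth functionals, and about $n^{1/3}$ for functionals with a kink. The models attaining the loss are constructed for that purpose, and a particular non-convex model may be easier. We have not optimized the logarithmic factors.

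# Appendices

## A Auxiliary results

**Lemma A.1.** *For every $L\in\mathbb N$ there is a sampler with finitely many output values, cost at most $L+1$, bias at most $2^{-L/2}$, and $\mathbb E_FX^2\le12L+1$ for all $F\in\mathscr D$.*

*Proof.* With probability $2^{-l}$, $l=1,\dots,L$, read $2^l$ draws and form $\hat T_1+2^l(\hat T_{2^l}-\hat T_{2^{l-1}})$. With the remaining probability, read one draw and form $\hat T_1$. Round the result randomly to a neighboring integer, preserving its expectation. The output is a bounded integer, and the cost is at most $L+1$.

The expectation telescopes to $\mathbb E\hat T_{2^L}$, so (1) bounds the bias. By (1), $\mathbb E(\hat T_{2^l}-\hat T_{2^{l-1}})^2\le6\cdot2^{-l}$. The second moment before rounding is thus at most $1/2+12L$, and rounding adds at most $1/4$. ∎

**Lemma A.2.** *Let $\mathcal I$ be finite and let $(G_v)$ be any family of outcome distributions satisfying (3). Suppose a policy has expected regret at most $R$ at horizon $m\le R^2$ whenever the outcome distributions are $G_{f(i)}$ and the profile is $f\in\mathcal M$. For $g\in\mathcal M$, let $p_g(i)$ be its expected frequency of assigning $i$ under $g$. Then $\max g-\sum_ip_g(i)g(i)\le R/m$. Moreover, every $f\in\mathcal M$ with $\max f\ge\max g+5R/m$ satisfies*
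$$d(f,g):=\sum_ip_g(i)(f(i)-g(i))^2\ge\frac1{4\zeta m}.$$

*Proof.* The first claim restates the regret bound. For the second, let $E$ be the event $\sum_{t\le m}(\max f-f(\pi_t))\le4R$. Markov's inequality gives $\mathbb P_f(E)\ge3/4$. On $E$ we have $\sum_t(f-g)(\pi_t)\ge R$, and hence $\sum_t(f-g)^2(\pi_t)\ge R^2/m\ge1$.

If $\mathbb P_g(E)\ge1/4$, it follows that $m\,d(f,g)\ge1/4$. Otherwise, Pinsker's inequality and the chain rule give $1/2\le\mathsf{KL}(\mathbb P_g,\mathbb P_f)\le\zeta m\,d(f,g)$. ∎

We call a pair $(\kappa,\tau)$ of positive numbers *unattainable on $\mathscr D_0$* if no coin has cost at most $\kappa$ and bias at most $\tau$ on $\mathscr D_0$. A fair sign has cost zero and bias at most $1/2$, so this requires $\tau<1/2$.

**Lemma A.3.** *Let $(\kappa,\tau)$ be unattainable on a dominated set $\mathscr D_0$. For every $n$ there is a finitely supported distribution of $(F,s)\in\mathscr D_0\times\{-1,0,1\}$ under which every coin with $\sigma\le n$, applied to draws from $F$, satisfies*
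$$\mathbb E\big[s(X-\mathsf T(F))\big]-\frac\tau\kappa\,\mathbb E\sigma\le-\frac\tau2.\tag{4}$$

*Proof.* Let the probability measure $\nu$ dominate $\mathscr D_0$. Describe a coin with $\sigma\le n$ by the conditional probabilities $x_m^\pm$, given the draws, that $\sigma=m$ and $X=\pm1$, where $0\le m\le n$. These functions are nonnegative and sum to one, and $x_m^\pm$ depends only on the first $m$ draws. Conversely, every such family is implemented by a coin. The families form a convex, weak-$*$ compact subset of $L^\infty(\nu^{\otimes n})^{2n+2}$.

For $F,F'\in\mathscr D_0$ and $s=\pm1$, the function
$$\Phi_{F,s,F'}:=s(\mathsf T(F)-\mathbb E_FX)/\tau+\mathbb E_{F'}\sigma/\kappa$$
is affine and continuous on this set. For a given coin, its supremum over $(F,s,F')$ is $\text{bias}/\tau+\text{cost}/\kappa>1$. The open sets $\{\Phi_{F,s,F'}>1\}$ therefore cover all coins. By compactness finitely many of them do, say $r$.

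The image of the set of coins under these $r$ functions is convex and disjoint from $(-\infty,1]^r$. A separating hyperplane yields a distribution on the $r$ triples under which $\mathbb E\Phi\ge1$ for every coin. Draw a triple from it, and return $(F,s)$ or $(F',0)$ with probability $1/2$ each. Under the resulting distribution,
$$\mathbb E[s(\mathsf T(F)-X)]/\tau+\mathbb E\sigma/\kappa\ge1/2,$$
which is (4). ∎

Given $v\in[-1/2,1/2]^N$ and $s\in\{-1,0,1\}^N$, call a word $b\in\{-1,1\}^N$ *good* if
$$\sum_{j=1}^Ns_j(b_j-v_j)\ge-\tau N/8.$$
If the $b_j$ are independent with means $v_j$, Hoeffding's inequality gives
$$\mathbb P(b\text{ is not good})\le e^{-\tau^2N/128}.\tag{5}$$
In particular, good words exist. The next lemma shows that they are hard to find when the $v_j$ are values of $\mathsf T$.

**Lemma A.4.** *In the setting of Lemma A.3, let $(F^j,s_j)$, $j=1,\dots,N$, be i.i.d. from the distribution constructed there. Let $v_j=\mathsf T(F^j)$, and suppose $n\le N\kappa/8$. A procedure that adaptively reads at most $n$ draws in total from $F^1,\dots,F^N$ outputs a good word with probability at most $e^{-\tau^2N/576}$.*

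*Proof.* We may assume that exactly $n$ draws are read. Let $\omega_0$ be the distribution from Lemma A.3 and put $\lambda=\tau/\kappa$. For a distribution $\omega$ on the support of $\omega_0$, let $\omega'$ be the random posterior after one further draw. Define
$$V_0(\omega)=\max_{x=\pm1}\mathbb E_\omega[s(x-\mathsf T(F))],\qquad V_{k+1}(\omega)=\max\{V_0(\omega),\ \mathbb EV_k(\omega')-\lambda\}.$$
By induction, $V_k\le V_{k+1}$ and $|V_k|\le3/2$. The stopping rule and sign attaining these maxima form a coin with $\sigma\le n$ for which the left side of (4) equals $V_n(\omega_0)$. Hence $V_n(\omega_0)\le-\tau/2$.

Given the procedure's randomization and its first $t$ draws, the pairs $(F^j,s_j)$ remain independent, because the likelihood factorizes over $j$. Denote their posteriors by $\omega_{j,t}$. Put $\theta=\tau/36$ and
$$Z_t=\prod_{j=1}^N\big(1+\theta V_{n-t}(\omega_{j,t})\big).$$
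All factors are at least $1/2$. At draw $t+1$, the factor of the sampled index increases by at most $\theta\lambda$ in conditional expectation, and the other factors do not increase. Thus $\mathbb EZ_{t+1}\le(1+2\theta\lambda)\mathbb EZ_t$.

Let $b$ be the output and $y_j=s_j(b_j-v_j)$. By conditional independence and the definition of $V_0$,
$$\mathbb E\prod_j(1+\theta y_j)\le\mathbb EZ_n\le(1-\theta\tau/2)^N(1+2\theta\lambda)^n\le e^{-\theta\tau N/4}.$$
Now $|y_j|\le3/2$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. If $b$ is good, the product is therefore at least $\exp(-\theta\tau N/8-9\theta^2N/4)$. By Markov's inequality, this has probability at most $\exp(-\theta\tau N/8+9\theta^2N/4)=e^{-\tau^2N/576}$. ∎

**Lemma A.5.** *Let $J_u$ and $h$ be as in Section 5, and let $U=[u_0-\delta,u_0+\delta]\subset(0,1)$. If a coin has cost $\kappa$ and bias $\tau$ on $\{J_u:u\in U\}$, then*
$$|h(u_0+\delta)+h(u_0-\delta)-2h(u_0)|\le4\tau+\frac{2\kappa\delta^2}{\min_{u\in U}u(1-u)}.$$

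*Proof.* Generate the $t$-th draw from $J_{\xi_t}$, where the $\xi_t$ are i.i.d. Bernoulli($u$), and set $z_t=(\xi_t-u)/(u(1-u))$. Then $g(u)=\mathbb E_uX$ is a polynomial. Differentiating the likelihood of $\xi_1,\dots,\xi_m$ twice on each event $\{\sigma=m\}$ gives
$$g''(u)=\mathbb E_u\Big[X\Big(\big(\textstyle\sum_{t\le\sigma}z_t\big)^2-\sum_{t\le\sigma}z_t^2\Big)\Big].$$
By Wald's identities, each of the two inner terms has expectation $\mathbb E_u\sigma/(u(1-u))$. Hence $|g''(u)|\le2\kappa/(u(1-u))$ on $U$. The claim follows because $|g-h|\le\tau$ on $U$. ∎

## B Proofs of results in Sections 3, 4 and 5

### B.1 Proof of Theorem 3.1

We first prove Part 1. Binary distributions with means in $[-1/2,1/2]$ satisfy (3) with $\zeta=4/3$. With $R$ as in Policy 1, Lemma A.2 applies at every horizon $m\le N$. Use the sampler of Lemma A.1 with $L=\lceil\log_2(64\zeta n)\rceil$, and put $V=12L+1$. Its squared bias $\beta^2$ is at most $1/(64\zeta n)$.

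*Step 1: One run.* Fix $\varepsilon\in[192R/N,1]$ and a set $\mathcal M'$ as in Policy 1. This set is convex, and any $f,g\in\mathcal M'$ satisfy $\max f-\max g\le\varepsilon$. Put
$$m=\lceil192R/\varepsilon\rceil\le N,\qquad t=\lceil2048\,\zeta mV\log K\rceil.$$
We claim that some policy based on the sampler's outputs satisfies
$$\mathbb E\sum_{k=1}^t\Delta(A_k)\le t\varepsilon/16\tag{6}$$
for all $(F^i)$ with profile in $\mathcal M'$. There are only finitely many deterministic policies of this kind. By the minimax theorem, it suffices to obtain (6) on average under an arbitrary finitely supported prior.

Let $I^*$ be the first optimal treatment. Condition on the history before choice $k$. Let $g$ be the posterior mean of the profile, and let $f_j$ be its posterior mean given also $I^*=j$. Both belong to $\mathcal M'$ by convexity. Draw $A_k$ from $p_g$. By Lemma A.2 and $6R/m\le\varepsilon/32$, the conditional expected value of $\Delta(A_k)$ is
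$$\sum_j\mathbb P(I^*=j)f_j(j)-\sum_ip_g(i)g(i)\le\frac\varepsilon{32}+\varepsilon\sum_j\mathbb P(I^*=j)\,\mathbf 1\Big\{d(f_j,g)\ge\frac1{4\zeta m}\Big\}.\tag{7}$$

Let $Q_i$ be the posterior predictive law of the sampler's output for treatment $i$, and let $Q_{j,i}$ be this law given also $I^*=j$. Their means are within $\beta$ of $g(i)$ and $f_j(i)$, respectively. For laws $Q,Q'$ with second moments at most $V$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_xx\,(Q(x)-Q'(x))\Big)^2\le4V\sum_x\big(\sqrt{Q(x)}-\sqrt{Q'(x)}\big)^2\le4V\,\mathsf{KL}(Q,Q').$$
Consequently,
$$d(f_j,g)\le8V\sum_ip_g(i)\,\mathsf{KL}(Q_{j,i},Q_i)+8\beta^2.$$
Since $8\beta^2\le1/(8\zeta m)$, the indicator in (7) is at most $64\zeta mV\sum_ip_g(i)\mathsf{KL}(Q_{j,i},Q_i)$.

Averaged over $j$, the last sum is the conditional mutual information between $I^*$ and the $k$-th choice and observation. By the chain rule, the expectations of these quantities sum to at most $\log K$. The left side of (6) is thus at most $t\varepsilon/32+64\zeta mV\varepsilon\log K\le t\varepsilon/16$, as claimed.

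*Step 2: One phase.* Use this policy in Step 1 of Policy 1. In Step 2, assign each candidate to $\lceil cq/\varepsilon^2\rceil$ subjects, and round the estimate $\hat T$ to a multiple of $\varepsilon/16$. By (1), for a suitable $c$ all estimates are within $\varepsilon/8$ of the true values with probability at least $1-n^{-2}$.

Suppose the true profile is in $\mathcal M'$. By (6), each candidate has expected gap at most $\varepsilon/16$. It is therefore $\varepsilon/8$-optimal with probability at least $1/2$, independently across runs. With probability at least $1-2n^{-2}$, some candidate is $\varepsilon/8$-optimal and all estimates are accurate. The updated $i_0$ and $v$ then satisfy $f(i_0)\ge v$ and $\max f\le v+3\varepsilon/8$. So the true profile lies in the next set $\mathcal M'$.

By (2) and (6), one run incurs expected regret at most $(L+1)t\varepsilon/16\le cq^2R\log K$. Evaluating one candidate incurs at most $cq/\varepsilon\le cqN/R\le cqR$. The phase thus incurs at most $cq^3R\log K$.

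*Step 3: Summation.* There are at most $1+\log_2n$ phases. The event that the true profile ever leaves $\mathcal M'$ contributes at most $2(1+\log_2n)/n\le2$ to the expected regret. Otherwise the final $i_0$ has gap less than $192R/N$. Adding up proves Part 1.

For Part 2, set $R=\mathcal R_N(\mathsf T,\mathcal M)+\sqrt N$, and apply Lemma A.2 to the given family $(G_v)$. Repeat the argument for binary outcomes, using the outcome itself as the sampler's output and sample means as estimates. ∎

### B.2 Proofs of results in Section 4

#### B.2.1 Proof of Theorem 4.2

If $N=0$, then the regret is at most $n<qP_n$. Otherwise, choose a coin whose cost $\kappa$ and bias $\tau$ satisfy $\kappa+n\tau^2\le P_n$. Then $N\kappa\le n$, $qN\tau^2\le1$ and $n/N\le2qP_n$.

Use Policy 2. Let $f$ be the true profile, let $\tilde f(i)$ be the mean of the coin under $F^i$, and put $D=N^{-1}\sum_k\Delta(A_k)\in[0,1]$. Write $\mathbb E_f$ and $\mathbb E_{\tilde f}$ for expectations when $\rho$ faces binary outcomes with these means. By (2), the expected regret of Policy 2 is at most
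$$(N\kappa+n)\,\mathbb E_{\tilde f}D\le2n\,\mathbb E_{\tilde f}D.$$

The likelihood ratio of the two experiments is $\Lambda=\prod_k(1+Z_k)$, where, for the $k$-th observation $X_k$,
$$Z_k=\frac{X_k(\tilde f(A_k)-f(A_k))}{1+X_kf(A_k)}.$$
Under $f$, the $Z_k$ are martingale differences bounded in absolute value by $2\tau$. Hoeffding's lemma gives $\mathbb E_f\Lambda^q\le\mathbb E_fe^{q\sum_kZ_k}\le e^{2q^2N\tau^2}$. By Hölder's inequality and $n^{1/q}\le e$,
$$\mathbb E_{\tilde f}D\le e^{2qN\tau^2}(\mathbb E_fD)^{1-1/q}\le e^3\max\{\mathbb E_fD,1/n\}.$$
Take the supremum over the outcome distributions and the infimum over $\rho$, and note that $4e^3<81$. ∎

#### B.2.2 Proof of Theorem 4.3

Fix $F_+\in\mathscr D$ with $\gamma:=\mathsf T(F_+)-\sup_{\mathscr D_0}\mathsf T>0$. Fix also $F_0\in\mathscr D_0$, and write $P=P_n(\mathscr D_0)$.

Suppose first that $P\le q^2$. Take two treatments with values $\mathsf T(F_0)$ and $\mathsf T(F_+)$ in either order. The first subject alone gives $\mathcal R_n(\mathsf T,\mathcal M)\ge\gamma/2$. Trying each treatment $cq$ times and then committing gives $\mathcal R_n(\mu,\mathcal M)\le cq$. This proves the claim in that case.

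Now let $P>q^2>2$. Then $\mathsf T$ is not constant on $\mathscr D_0$. We fix $F_1\in\mathscr D_0$, not depending on $n$, with $\mathsf T(F_1)\ne\mathsf T(F_0)$. Put
$$\kappa=P/4,\qquad\tau^2=P/(4n),\qquad N=\lceil576\,\tau^{-2}\log(8n)\rceil.$$
The pair $(\kappa,\tau)$ is unattainable on $\mathscr D_0$, since otherwise $P\le1+P/2$. Furthermore, $n\le N\kappa/8$ and $N\le cnq/P$. In particular, $N\le n$ for large $n$.

*Step 1: The model.* We construct a random instance in which a good word leads, through a table, to an optimal treatment. Draw $(F^j,s_j)$, $j=1,\dots,N$, as in Lemma A.4, and put $v_j=\mathsf T(F^j)$. Let $H=8n^2$ and $W=200n^4$.

Form a graph with layers $0,\dots,N$. Layer $0$ has one state, with count $0$ and label $1$. The states of layer $j\ge1$ are the pairs $(z,a)$ with an integer count $|z|\le j$ and a tag $a\in\{1,\dots,H\}$. There are at most $24n^3$ of them. They receive labels through a uniformly random injection into $\{1,\dots,W\}$. For each $x=\pm1$, a state of layer $j-1$ with count $z$ has an $x$-successor in layer $j$, with count $z+s_jx$ and a uniformly random tag. All injections and tags are independent.

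The *table entry* $(j,w,x)$ is the label of the $x$-successor of the state labeled $w$ in layer $j-1$. It is $0$ if there is no such state. There are three kinds of treatments:

- Treatment $j\in\{1,\dots,N\}$ has cdf $F^j$.
- Each binary digit of each table entry has a treatment, whose cdf is $F_0$ or $F_1$ according to that digit.
- Each $w\in\{1,\dots,W\}$ has a *terminal* treatment. Its cdf is $F_+$ if $w$ labels a state of layer $N$ with count at least $\sum_js_jv_j-\tau N/8$, and is $F_0$ otherwise.

Let $\mathcal M$ be the set of profiles that can arise. The number of treatments is $O(n^5q)$, which is at most $n^6$ for large $n$.

Following the table from label $1$ along a word $b$ leads to a state with count $\sum_js_jb_j$. The terminal treatment reached is therefore optimal exactly when $b$ is good. Every suboptimal treatment has gap at least $\gamma$.

*Step 2: The mean.* With binary outcomes, assign each treatment $j\le N$ once, and let $b$ be the word of outcomes. Follow the table along $b$, and commit to the terminal treatment reached.

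This requires reading $O(Nq)$ digits. Each can be read with error probability at most $n^{-3}$ from $cq$ subjects. By (5), $b$ is good with probability at least $1-1/n$. Hence
$$\max\{\mathcal R_n(\mu,\mathcal M),1\}\le cNq^2\le c\,nq^3/P.\tag{8}$$

*Step 3: The functional.* Fix a policy. We may reveal the whole table entry whenever it assigns a treatment belonging to that entry. Within a layer, call a label *known* if it is the initial label or has been revealed as an entry. Call it *used* if it is known or the policy has queried it, through a table entry or a terminal treatment.

Consider an ideal experiment in which treatments $1,\dots,N$ are unchanged, but:

- all terminal treatments have cdf $F_0$;
- an entry queried at a label that is not known equals $0$;
- a new entry queried at a known label is uniform over the unused labels of the next layer.

In this experiment, each known label is reached from the initial label by a unique word, which the policy observes. Only the outcomes of treatments $1,\dots,N$ carry information about $(F^j,s_j)_{j\le N}$.

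In the real experiment, condition on $(F^j,s_j)_{j\le N}$ and reveal tags and labels only when they are needed. In each layer, the labels of the states not yet reached then form a uniform injection into the unused labels. The two experiments can therefore be coupled so that they agree until one of the following events occurs.

(a) The policy queries an unused label that belongs to a state. At each assignment this has conditional probability at most $24n^3/(W-n)\le1/(8n)$.

(b) A newly revealed successor is a state that was already reached. Its tag is uniform, so at each assignment this has conditional probability at most $n/H=1/(8n)$.

(c) The policy assigns a known terminal treatment whose word is good. By Lemma A.4, applied in the ideal experiment, at each assignment this has probability at most $e^{-\tau^2N/576}\le1/(8n)$.

With probability at least $5/8$, none of these events occurs during the $n$ assignments. In that case no optimal treatment is ever assigned. Thus $\mathcal R_n(\mathsf T,\mathcal M)\ge\gamma n/2$, and comparison with (8) completes the proof. ∎

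#### B.2.3 Proof of Corollary 4.4

The upper bound follows from Theorem 4.2. For the lower bound, let $\mathscr D_0$ consist of the distributions concentrated on the rationals in $[0,1/2]$. This set is dominated. The welfare measure is at most half its supremum there, so Theorem 4.3 applies. It remains to show that $P_n\le cqP_n(\mathscr D_0)$ for large $n$.

Take a coin whose cost $\kappa$ and bias $\tau$ on $\mathscr D_0$ satisfy $\kappa+n\tau^2\le P_n(\mathscr D_0)$. By Theorem 5.1, whose proof does not use this corollary, $\tau\to0$ as $n\to\infty$.

Given draws from $F\in\mathscr D$, halve them and round them down to a rational grid. The set $\mathscr D$ is weakly compact, so $\mathsf T$ is uniformly continuous on it. For a sufficiently fine grid, the resulting cdf $F'\in\mathscr D_0$ therefore satisfies $|2\mathsf T(F')+a-\mathsf T(F)|\le1/n$. Here the constant $a$ comes from the normalization.

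Let $\bar X$ be the average of $\lceil cq\rceil$ independent outputs of the coin applied to these draws. Output a sign whose conditional mean is $2\bar X+a$, truncated to $[-1,1]$. By Hoeffding's inequality, for suitable $c$ and large $n$, truncation occurs with probability at most $1/n$. The new coin has cost at most $\lceil cq\rceil\kappa$ and bias at most $2\tau+c/n$. ∎

### B.3 Proofs of results in Section 5

#### B.3.1 Proof of Theorem 5.1

*Part 1.* Split $2m$ draws into halves with empirical cdfs $\hat F'_m$ and $\hat F''_m$, and put
$$D_m=\mathsf T(\hat F_{2m})-\tfrac12\mathsf T(\hat F'_m)-\tfrac12\mathsf T(\hat F''_m).$$
The linear approximations cancel, so
$$|D_m|\le2C\max\{\|\hat F'_m-F\|_\infty,\|\hat F''_m-F\|_\infty\}^\alpha.$$
By (1), $|D_m|\le w_m:=2C(q/m)^{\alpha/2}$ except with probability $n^{-2}$. Also $|D_m|\le2$ always.

Choose $m_0=\lceil c_0q\rceil$, with $c_0\ge16$ so large that $\sum_{k\ge0}w_{2^km_0}\le1/4$. Let $M$ be the smallest number $2^km_0$, $k\ge0$, that is at least $n^{2/(2+\alpha)}$. Define a coin as follows, truncating each prescribed mean to $[-1,1]$.

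- With probability $3/4$, output a sign with conditional mean $\frac43\mathsf T(\hat F_{m_0})$.
- For each $m=2^km_0<M$, with probability $w_m$, output a sign with conditional mean $D_m/w_m$.
- With the remaining probability, output a fair sign.

Without truncation, the mean of the coin telescopes to $\mathbb E\mathsf T(\hat F_M)$. This is within $CM^{-\alpha/2}$ of $\mathsf T(F)$, by smoothness and (1). In the first case, truncation requires $\|\hat F_{m_0}-F\|_\infty>1/4$, which has probability at most $n^{-2}$. So each of the $O(q)$ truncations changes the mean by at most $2n^{-2}$. Hence $n$ times the squared bias is at most $c\,n^{(2-\alpha)/(2+\alpha)}$. The cost is at most
$$m_0+\sum_m2mw_m\le c\,q^2n^{(2-\alpha)/(2+\alpha)}.$$

*Part 2.* Let $\mathscr D_0=\{J_u:|u-u_0|\le\delta_0\}$, with $\delta_0$ so small that $\sup_{\mathscr D_0}\mathsf T<\sup_{\mathscr D}\mathsf T$. This set is dominated. By Lemma A.5, there is a $c_1\in(0,1)$ such that, for all small $\delta$,
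$$(c_1\delta^{\alpha-2},\,c_1\delta^\alpha)\ \text{ is unattainable on }\{J_u:|u-u_0|\le\delta\}.\tag{9}$$
Taking $\delta=n^{-1/(2+\alpha)}$ proves the claim for large $n$. For the remaining $n$, use $P_n(\mathscr D_0)\ge1$. ∎

#### B.3.2 Proof of Theorem 5.3

Put $v_0=h(u_0)$. For $k\ge k_0$, let $\delta_k=2^{-k}$ and $\mathscr D_k=\{J_u:|u-u_0|\le\delta_k\}$, and set
$$\tau_k=c_1\delta_k,\qquad\kappa_k=c_1/\delta_k,\qquad N_k=\lceil576\,\tau_k^{-2}\log(2\cdot8^k)\rceil.$$
Choose $k_0$ so large that (9) applies with $\alpha=1$, and that $\mathsf T$ takes each value $v_0+2\delta_k$ on $\mathscr D$. The latter is possible by convexity of $\mathscr D$ and the intermediate value theorem.

The treatments come in blocks $k\ge k_0$. Block $k$ contains $N_k$ *simple* treatments, and one *combined* treatment for each word in $\{-1,1\}^{N_k}$. A profile in $\mathcal M^*$ is specified by a block $k$, values $v_j\in\mathsf T(\mathscr D_k)$ for its simple treatments, and a vector $s\in\{-1,0,1\}^{N_k}$. The combined treatments of that block whose words are good, with $\tau=\tau_k$, have value $v_0+2\delta_k$. All remaining treatments have value $v_0$. Every positive gap thus lies between $\delta_k$ and $3\delta_k$.

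*Lower bound.* Let $k\ge k_0$ be minimal with $8^k\ge n$, so that $n\le N_k\kappa_k/8$. Draw the simple treatments of block $k$ and the vector $s$ as in Lemma A.4. Give the cdf $J_{u_0}$ to all other treatments of value $v_0$.

Until it assigns a good word, a policy sees what it would see if the good words had cdf $J_{u_0}$ too. By Lemma A.4 and a union bound, it assigns a good word with probability at most $n/(2\cdot8^k)\le1/2$. Its expected regret is therefore at least $n\delta_k/2\ge c\,n^{2/3}$.

*Upper bound for the mean.* Visit the blocks $l=k_0,k_0+1,\dots$ in turn. In block $l$, repeat the following $\lceil\log_2n\rceil$ times. Assign each simple treatment once, and take the word of binary outcomes. Assign the corresponding combined treatment to $\lceil4\delta_l^{-2}\log n\rceil$ subjects. Commit to it if their average outcome exceeds $v_0+\delta_l$.

By Hoeffding's inequality, each such test errs with probability at most $n^{-2}$, and at most $n$ tests are begun. In the true block $k$, each word is good with probability at least $1/2$, by (5). With probability at least $1-2/n$, only the first $c\,4^k(k+q)q$ subjects can therefore incur regret. The expected regret is at most
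$$3\delta_k\min\{n,\ c\,4^k(k+q)q\}+2\le c'q\sqrt n.$$
The last inequality follows by considering the cases $4^k\ge n$ and $4^k<n$ separately.

*Upper bound for $\mathsf T$.* By the bound just proved and Theorems 4.2 and 5.1,
$$\mathcal R_n(\mathsf T,\mathcal M^*)\le c\,qP_n+c\,q\sqrt{nqP_n}\le c'q^{5/2}n^{2/3}.\qquad∎$$

#### B.3.3 Verification of Example 5.2

Normalization affects neither smoothness nor roughness, so we work with the usual definitions. The Lipschitz property is verified in KPV, except for expected shortfall, where it is immediate from the formula below.

*Gini welfare* equals $\mathbb E\min(Y,Y')$ for two independent draws. It therefore has a coin with cost $2$ and bias $0$, and $P_n\le3$.

*The Atkinson, Kolm and generalized entropy indices*, on a compact interval in $(0,\infty)$, are twice continuously differentiable functions of finitely many integrals of smooth functions. Each such integral is Lipschitz in $\|\cdot\|_\infty$. Taylor's theorem gives 2-smoothness.

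*Expected shortfall* at level $\beta\in(0,1)$, the mean of the lowest $\beta$-fraction of outcomes, equals
$$\max_{z\in[0,1]}\Big\{z-\beta^{-1}\int_0^zG(y)\,dy\Big\}.$$
Suppose $F$ has density at least $r$ and $\beta$-quantile $z_F$. Take $\psi_F(y)=z_F-(z_F-y)_+/\beta$. The approximation error is nonnegative and equals
$$\max_z\beta^{-1}\int_{z_F}^z(\beta-G(y))\,dy\le\frac{\|G-F\|_\infty^2}{2\beta r},$$
which gives 2-smoothness. Without the density restriction, let $J_u$ be Bernoulli($u$). Then $h(u)=(u-1+\beta)_+/\beta$ has a kink at $1-\beta$.

*Schutz welfare* equals $\mathbb EY-\frac12\mathbb E|Y-\mathbb EY|$. Let $J_u$ put masses $(1-u)/2$, $1/2$ and $u/2$ on $0$, $1/2$ and $1$. Then $h(u)$ is a polynomial minus $|u-1/2|/8$.

*For the median*, let $J_u$ have densities $(3-2u)/4$, $3/2$, $1/2$ and $(5+2u)/4$ on the four quarters of $[0,1]$. Then $h$ has slope $1/12$ to the left of $u=1/2$ and slope $1/4$ to the right.

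In each of the three examples with a kink, the value at the kink lies below $\sup_{\mathscr D}\mathsf T$. These functionals are therefore 1-rough. ∎
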